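# Local Label Distribution Alignment: The Minimax Risk of Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Positive-Unlabeled (PU) learning, a classifier is trained on labeled positives and an unlabeled sample. The generalization bound of Dist-PU controls the risk by twice a biased empirical objective plus a square-root remainder. We replace it by a bound with leading constant one on the best risk in the class, and with a remainder that decreases with that risk. A matching lower bound determines the minimax excess risk of PU learning with a known class prior, up to universal constants. It holds simultaneously in the VC dimension, both sample sizes, the prior, the confidence and the best-in-class risk. The rate is the optimal supervised rate plus one extra term, a ratio of two logarithms. Our learner aligns label distributions on many regions of the input space at once.

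## 1. Introduction

Many datasets record only one kind of outcome, such as a confirmed diagnosis or a purchase. The remaining records are a mixture of both classes. PU learning asks for a classifier from $n_L$ labeled positives and $n_U$ such unlabeled records, usually with the class prior $\pi$ given.

Zhao et al. [1] proposed Dist-PU, which matches the mean prediction on each sample to the mean label. For a class of VC dimension $V$, their Proposition 1 bounds the risk $R$ by their objective $\hat R_{lab}$. With probability at least $1-\delta$,

$$R\le 2\hat R_{lab}+O\Big(\pi\sqrt{D/n_L}+\sqrt{D/n_U}\Big),\qquad D=V+\ln(1/\delta).\tag{1}$$

This bound does not give convergence to the best risk $R^*$ in the class. Its remainder also stays the same when the class fits the data well.

We find the optimal replacement for (1). Put

$$m=\frac{n_L}{\pi},\qquad N=\min\{m,n_U\},\qquad \ell=\ln\Big(e+\frac{\pi N}{V}\Big),\qquad \kappa(L)=\min\Big\{\frac mN,\frac{V\ell}{NL}\Big\},$$

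where $\kappa(0)=m/N$, and define

$$\boxed{\;\Psi(L)=\sqrt{\frac{LD}{N}}+\frac DN+\frac VN\cdot\frac{\ell}{\ln(e+\kappa(L))}\;}\tag{2}$$

The paper makes three contributions.

- We give a learner with $R\le R^*+O(\Psi(R^*))$ for every VC class and every distribution. It does not need to know $R^*$.
- We prove that all three terms of $\Psi$ are necessary, until the rate reaches the risk of a constant classifier.
- We identify when the absence of negative labels costs a logarithm. Extra unlabeled data never remove this cost. Extra positives remove it in the noiseless case, but fail to do so already at $R^*=V/N$.

## 2. Related work

One line of PU theory studies the unbiased risk estimator of du Plessis et al. [2]. Niu et al. [3] proved estimation bounds for it, of order $\pi\sqrt{D/n_L}+\sqrt{D/n_U}$ for VC classes. Coudray et al. [6] obtained fast rates, optimal up to a logarithm, in a one-sample model. They assume a Massart margin and that the class contains the Bayes classifier. A second line assumes $R^*=0$. There Liu et al. [4] showed that $O((V\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$ examples of each kind suffice. Mansouri and Ben-David [5] gave lower bounds that match the noiseless and the worst-case agnostic upper bounds up to logarithms. We know of no earlier PU result that settles these logarithms together with the dependence on $R^*$.

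In supervised learning from $n$ examples, the optimal excess risk is $\sqrt{R^*D/n}+D/n$. The lower bound goes back to Devroye and Lugosi [7]. Mathiasen et al. [10] proved the upper bound, following Hanneke et al. [8] and Asilis et al. [9]. Our lower bound shows that this rate does not carry over to PU data.

Our construction uses several earlier ideas. The alignment lemma is a PU form of defensive forecasting [12], with the minimax step used in online multicalibration [13]. Running a learner on all labelings of a sample to obtain a cover is due to Hopkins et al. [14]. Noisy regions are isolated in [8, 15, 16], and the two kinds of mistakes are traded against each other in apple tasting [17]. A final thresholding step also appears in [10]. Our hard class is of the "claw" type used in [5]. The logarithmic lower bound is related to that of Massart and Nédélec [11] for bounded noise.

## 3. Methodology

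### 3.1 Problem setting

Let $(x,y)$ be a random pair in $\mathcal X\times\{0,1\}$, with known prior $\pi=\Pr(y=1)\in(0,1)$. Write $\mu$ for the law of $x$, and set $\eta(x)=\Pr(y=1\mid x)$ and $d\nu=\eta\,d\mu$. As in [1], we observe $n_L$ points from $\nu/\pi$ and $n_U$ points from $\mu$, all independent. We write $\mu(f)=\int f\,d\mu$. The risk of a score $s:\mathcal X\to[0,1]$ is

$$R(s)=\mathbb E|s(x)-y|=\pi+\mu(s)-2\nu(s).\tag{3}$$

For a classifier, this is the zero-one risk. Let $\hat\mu$ be the empirical measure of the unlabeled points, and let $\hat\nu$ be $\pi$ times that of the positives. Substituting them in (3) gives the unbiased estimate $\hat R$ of [2].

Let $\mathcal H$ be a class of classifiers with VC dimension at most $V\ge1$, under the usual measurability conventions. Put $R^*=\inf_{h\in\mathcal H}R(h)$. Throughout,

$$0<\delta\le1/8,\qquad t=\ln(1/\delta),\qquad K=e^\ell=e+\pi N/V,\qquad \pi_0=\min\{\pi,1-\pi\}.$$

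The letters $C,c$ denote positive universal constants, and $A\lesssim B$ means $A\le CB$. "With high probability" means with probability at least $1-C\delta$.

If $\pi N<C_0D$ for a large universal constant $C_0$, our learner outputs the zero classifier, whose risk is $\pi\lesssim D/N$. In constructing the learner we therefore assume $\pi N\ge C_0D$. We split both samples into eight blocks, each with $\lfloor n_L/8\rfloor$ positives and $\lfloor n_U/8\rfloor$ unlabeled points.

### 3.2 Local label distribution alignment

For hard predictions, the Dist-PU objective is $\hat R_{lab}(h)=2\hat\nu(1-h)+|\hat\mu(h)-\pi|$. Minimizing it cannot give a fast rate. To see this, let $x$ be uniform on $[0,1]$, let $y=\mathbf 1\{x\le1/2\}$, let $\mathcal H$ consist of thresholds, and let $n_U$ be large and even. With probability bounded away from zero, the $(n_U/2)$-th smallest unlabeled point exceeds $1/2+n_U^{-1/2}$. The threshold at that point has $\hat R_{lab}=0$ and risk above $n_U^{-1/2}$, although $R^*=0$.

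We therefore align label distributions locally. We divide $\mathcal X$ softly into parts indexed by $a$, and assign to each part an interval $I_a$ for its proportion of positives. This assignment is then checked on many subsets.

For real $k\in[1,m/N]$, a **$k$-stream** consists of $M=\lceil kN/32\rceil$ independent items. Each item is a fresh unlabeled point with probability $1/(2k)$, a fresh labeled positive with probability $\pi/2$, and blank otherwise. One block supplies such a stream with high probability (Appendix A).

Let finitely many intervals $I_a$ cover $[0,1]$. A **test** is a tuple $(a,B,u,v)$ with $B\subseteq\mathcal X$, $u,v>-1$, and

$$u+kzv\le0\quad\text{for all }z\in I_a.\tag{4}$$

It represents a bet on the set $B$ within part $a$. The bet returns $u$ on an unlabeled point and $v$ on a positive. By (4), it is not profitable when the local proportion of positives lies in $I_a$. Write $\varphi_\gamma(u)=1-(1+u)^{-\gamma}$.

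**Lemma 1.** *Given a finite family $\mathcal T$ of tests and a $k$-stream, one can compute functions $q_a\ge0$ with $\sum_aq_a=1$ and the following property. For each $(a,B,u,v)\in\mathcal T$ and each $\gamma\in(0,1]$, with probability at least $1-2\delta$,*

$$\varphi_\gamma(u)\,\mu(q_a\mathbf 1_B)+k\,\varphi_\gamma(v)\,\nu(q_a\mathbf 1_B)\le\frac{64(\gamma\ln|\mathcal T|+2t)}{N}.\tag{5}$$

The factor $\gamma$ in front of $\ln|\mathcal T|$ is what produces the denominator in (2).

### 3.3 Finite cover

Lemma 1 needs finitely many tests, so we first reduce $\mathcal H$ to a finite class. In Lemmas 2–4, fix a comparator $h^*\in\mathcal H$ with $L=R(h^*)<\pi$. No procedure uses $h^*$ or $L$. Put $k_0=\min\{m/N,K\}$.

**Lemma 2.** *From blocks 1–3 one can compute a set $W$ and a finite class $\mathcal G$ of classifiers such that the following holds with high probability. We have $\ln|\mathcal G|\lesssim V\ell$, and, with $h^\circ=h^*\mathbf 1_W$, some $g^*\in\mathcal G$ satisfies*

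$$k_0\,\nu(h^*\ne h^\circ)+\mu(g^*\ne h^\circ)+k_0\,\nu(g^*\ne h^\circ)\lesssim D/N.\tag{6}$$

Restricting to $W$ makes the logarithm depend on $\pi N/V$ rather than on $N/V$.

### 3.4 Noisy region

Next we isolate the region where labels are ambiguous. Apply Lemma 1 on block 4, with $k=1$ and

$$I_0=[0,\tfrac14],\qquad I_*=[\tfrac14,\tfrac34],\qquad I_1=[\tfrac34,1].$$

Let $b=1/32$. For every $g\in\mathcal G$, use the four tests

$$\begin{gathered}(0,\{g=1\},-\tfrac b4,b),\qquad(*,\{g=1\},-\tfrac{3b}4,b),\\(*,\{g=0\},\tfrac b4,-b),\qquad(1,\{g=0\},\tfrac{3b}4,-b).\end{gathered}\tag{7}$$

Let $s_0$ minimize $\hat R$, computed on block 5, over the scores $q_1+q_*h\mathbf 1_W$ with $h\in\mathcal H$. Thus empirical risk minimization acts only on the ambiguous part.

**Lemma 3.** *With high probability,*

$$R(s_0)-L\lesssim\sqrt{LD/N}+(V\ell+t)/N.$$

### 3.5 Surplus positives

When positives are plentiful and $L$ is small, the term $V\ell/N$ can be reduced. False negatives are then easy to detect, so we can predict zero more readily.

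For $36\le k\le k_0$, apply Lemma 1 on block 6 with $I_0=[0,k^{-1/2}]$ and $I_1=[k^{-1/2},1]$. For every $g\in\mathcal G$, use the tests

$$\Big(0,\{g=1\},-\frac12,\frac1{2\sqrt k}\Big),\qquad\Big(1,\{g=0\},\frac{\sqrt k}2,-\frac12\Big).\tag{8}$$

Let $s^{(k)}$ be the resulting function $q_1$.

**Lemma 4.** *For each such $k$, with high probability,*

$$R(s^{(k)})\lesssim\frac DN+\frac{kL+V\ell/N}{\ln k}.$$

### 3.6 Overall learner and its guarantee

For each integer $j\ge1$ with $36\le K^{1/j}\le k_0$, let $s_j=s^{(K^{1/j})}$. Among these scores, let $s'$ minimize $\hat R(s_j)+C_1j/N$ on block 7, where $C_1$ is a universal constant. If there is no such $j$, put $s'=0$. The output $\hat h$ minimizes $\hat R$ on block 8 over

$$\mathcal C=\big\{\mathbf 1\{s>u\}:s\in\{s_0,s'\},\ u\in[0,1]\big\}.$$

**Theorem 1.** *Let $\mathcal H$ have VC dimension at most $V$, and run the learner above with confidence parameter $\delta/C$. For every distribution with prior $\pi$, with probability at least $1-\delta$,*

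$$R(\hat h)\le R^*+C\,\Psi(R^*).$$

The next theorem shows that no learner does better in the worst case, even if it is randomized or improper.

**Theorem 2.** *For every $V\ge1$ there is a class $\mathcal H_V$ of VC dimension $V$ on a countable domain with the following property. Let $n_L,n_U\ge1$, $\pi\in(0,1)$, $\delta\in(0,1/8]$ and $L\in[0,\pi_0]$. For every learner there is a distribution with prior $\pi$ and $R^*\le L$ under which, with probability greater than $\delta$,*

$$R(\hat h)\ge R^*+c\min\{\pi_0,\Psi(L)\}.$$

The function $\Psi$ is nondecreasing, and the better constant classifier has risk $\pi_0$. Hence the minimax excess risk at confidence $1-\delta$, over distributions with $R^*\le L\le\pi_0$ and in the worst case over classes of dimension $V$, is

$$\Theta\big(\min\{\pi,\,1-\pi,\,\Psi(L)\}\big).$$

All proofs are in the supplementary material below.

## 4. Comparison with state-of-the-art bounds

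Whenever (1) holds for a classifier in $\mathcal H$, its right side is at least $R^*$. In the nontrivial range $R^*\le\pi$ and $\pi N\ge D$, the inequality $\ell\le\sqrt K$ gives

$$\Psi(R^*)\lesssim\sqrt{\pi D/N}\le\pi\sqrt{D/n_L}+\sqrt{\pi D/n_U}.$$

So the remainder in Theorem 1 is never of larger order than those of [1, 3]. It can be as small as $D/N$.

The table lists several regimes. Here $\pi$ and $\delta$ are fixed and $N/V$ is large, so $\ell\asymp\ln(N/V)$.

| Bound $L$ on $R^*$ | Sample sizes | Earlier upper bound | Minimax rate |
|---|---|---|---|
| $0$ | $n_L\le n_U$ | $V\ell/N$ [4] | $V\ell/N$ |
| $0$ | $n_L\asymp\ell\,n_U$ | $V\ell/N$ [4] | $V\ell/(N\ln\ell)$ |
| $0$ | $n_L\ge n_U^2/V$ | $V\ell/N$ [4] | $V/N$ |
| $V/N$ | $n_L\ge\ell\,n_U$ | $\sqrt{V/N}$ [3] | $V\ell/(N\ln\ell)$ |
| $V\ell^2/N\le L\le\pi_0$ | any | $\sqrt{V/N}$ [3] | $\sqrt{LV/N}$ |

In the first row, the lower bound of [5] is of order $V/N$. Theorem 2 closes this gap and shows that the logarithm is necessary for any amount of unlabeled data. The third and fourth rows show a sensitivity that supervised learning does not have. Allowing a best-in-class risk of $V/N$ raises the minimax excess risk from $V/N$ by the unbounded factor $\ell/\ln\ell$.

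## 5. Conclusion

We determined the minimax excess risk of PU learning with a known prior at every level of the best-in-class risk. The optimal learner aligns label distributions on many regions instead of matching two global means. The result is statistical: the learner is improper, and we make no claim of computational efficiency. Optimality holds in the worst case over VC classes, and particular classes may admit faster rates.

## Supplementary material

### A. Tools

**Streams.** We have $n_L,n_U\ge\pi N\ge C_0D$. Each block therefore holds at least $n_L/16$ positives and $n_U/16$ unlabeled points. Since $M\le kN/16$, a stream requests on average at most $k\pi N/32\le n_L/32$ positives and $N/32\le n_U/32$ unlabeled points. By Chernoff's bound, the block runs out with probability at most $e^{-n_L/96}+e^{-n_U/96}\le\delta$. In that case the step returns an arbitrary default.

In the analysis we extend each block to infinite i.i.d. sequences. This costs $\delta$ for each of the boundedly many streams that we analyze. Each step is analyzed conditionally on the earlier steps.

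**Fact A** (a consequence of the main theorem of [9], or of [10, Theorem 1]). For each class of VC dimension at most $V$, there is a supervised learner with the following guarantee. Given $M$ i.i.d. labeled examples from any distribution, with probability at least $1-\delta$ it outputs a classifier of error at most $C(\tau+D/M)$. Here $\tau$ is the best error in the class.

**Fact B.** Let $Z=\hat R-R$ on a fresh block, which is a linear functional. Fix $w:\mathcal X\to[0,1]$, a class $\mathcal F$ of VC dimension at most $d\ge1$, and $z\ge1$. With probability at least $1-2e^{-z}$,

$$\sup_{f\in\mathcal F}|Z(wf)|\lesssim\sqrt{\mu(w)(d+z)/N}+(d+z)/N.$$

Indeed, for $n$ points from a law $Q$, the VC entropy and maximal inequalities [18, Theorems 2.6.4 and 2.14.1] give

$$\mathbb E\sup_f|(Q_n-Q)(wf)|\lesssim\sqrt{Q(w^2)d/n}.$$

By Talagrand's inequality [19], with probability at least $1-e^{-z}$ the supremum is at most twice its mean plus $C(\sqrt{Q(w^2)z/n}+z/n)$. Apply this to $Q=\mu$ and to $Q=\nu/\pi$, multiply the second bound by $2\pi$, and use $\nu\le\mu$.

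### B. Proof of Lemma 1

Give each test $\tau$ an initial capital $Y_\tau^0=1$. Before item $i$, define

$$F_a(x,z)=\sum_{\tau=(a,B,u,v)\in\mathcal T}Y_\tau^{i-1}\mathbf 1_B(x)(u+kzv),$$

where the sum is over tests with first coordinate $a$. This function is affine in $z$. Every $z\in[0,1]$ lies in some $I_a$, and then $F_a(x,z)\le0$ by (4). The minimax theorem gives a probability vector $q^i(x)$ such that

$$\sum_aq_a^i(x)F_a(x,z)\le0\quad\text{for all }z\in[0,1].$$

We take the lexicographically smallest such vector, which is a measurable choice.

Update $Y_\tau^i=Y_\tau^{i-1}\xi_\tau^i$, where

$$\xi_\tau^i=\begin{cases}1+u\,q_a^i(x)\mathbf 1_B(x)&\text{if item $i$ is an unlabeled point }x,\\1+v\,q_a^i(x)\mathbf 1_B(x)&\text{if it is a labeled positive }x,\\1&\text{if it is blank.}\end{cases}$$

All capitals stay positive. Given the past, the expected change of $\sum_\tau Y_\tau$ is

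$$\frac1{2k}\int\sum_aq_a^i(x)F_a(x,\eta(x))\,d\mu(x)\le0.$$

By Markov's inequality, $\max_\tau Y_\tau^M\le|\mathcal T|/\delta$ with probability at least $1-\delta$.

Now fix $\tau$ and $\gamma$. Let $A_i$ be the left side of (5) with $q^i$ in place of $q$. By convexity, $(1+pu)^{-\gamma}\le1-p\,\varphi_\gamma(u)$ for $p\in[0,1]$. Hence

$$\mathbb E\big[(\xi_\tau^i)^{-\gamma}\mid\text{past}\big]\le1-\frac{A_i}{2k}\le e^{-A_i/(2k)}.$$

Thus $(Y_\tau^i)^{-\gamma}\exp\big(\sum_{j\le i}A_j/(2k)\big)$ is a nonnegative supermartingale starting at one. Apply Markov's inequality again. With probability at least $1-2\delta$,

$$\frac1{2k}\sum_{i\le M}A_i\le\gamma\ln Y_\tau^M+t\le\gamma\ln|\mathcal T|+2t.$$

Set $q=M^{-1}\sum_iq^i$ and use $2k/M\le64/N$. ∎

### C. Proof of Lemma 2

Treat a blank as an extra point at which every member of $\mathcal H$ vanishes. If the learner of Fact A is randomized, use one random seed for all its runs within a step.

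**Step 1: a preliminary cover.** Take a $k_0$-stream, and replace each unlabeled item by a blank with probability $1-1/K$. For each labeling of the positive items realized by $\mathcal H$, label all other items $0$ and run the learner of Fact A. Let $\mathcal G_0$ be the set of outputs. With high probability there are at most $k_0\pi N\le K^2V$ positive items. Sauer's lemma then gives $\ln|\mathcal G_0|\le3V\ell$.

The labeling induced by $h^*$ gives an i.i.d. labeled sample. Since $\mu(h^*)\le\pi+L\le2\pi$, the error of $h^*$ under its distribution is

$$\frac{\mu(h^*)}{2k_0K}\le\frac{\pi}{k_0K}\le\frac V{k_0N}.$$

The corresponding output $g_0$ has error at least $\mu(g_0)/(2k_0K)+\nu(g_0\ne h^*)/2$. By Fact A, with high probability,

$$\mu(g_0)/K+k_0\,\nu(g_0\ne h^*)\lesssim D/N.\tag{9}$$

**Step 2: the set $W$.** Apply Lemma 1 with $k=k_0$, $I_0=[0,\theta]$ and $I_1=[\theta,1]$, where $\theta=1/(k_0K^2)$. Use the tests

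$$(0,\{g=1\},-1/K,K)\quad(g\in\mathcal G_0),\qquad(1,\mathcal X,1/(2K^2),-1/2).$$

All of them satisfy (4).

For the test of $g_0$, take $\gamma=1/\ln(1+K)\le1/\ell$. Then $\varphi_\gamma(K)\ge1/2$, $\varphi_\gamma(-1/K)\ge-2/K$ and $\gamma\ln|\mathcal T|\lesssim V$. By (5) and (9),

$$k_0\,\nu(q_0g_0)\lesssim D/N.$$

For the last test, take $\gamma=1$. Since $V\ell+t\lesssim\pi N$,

$$\frac{\mu(q_1)}{3K^2}\le k_0\pi+\frac{C(V\ell+t)}N\lesssim K\pi.$$

Let $W=\{q_1\ge1/2\}$. Then $\mu(W)\lesssim K^3\pi$, and

$$\nu(h^*\ne h^\circ)\le\nu(g_0\ne h^*)+2\nu(q_0g_0)\lesssim D/(k_0N).$$

**Step 3: the final cover.** The class $\mathcal H_W=\{h\mathbf 1_W:h\in\mathcal H\}$ has VC dimension at most $V$. Take a third $k_0$-stream. Run the learner of Fact A for $\mathcal H_W$ on every labeling of the stream realized by $\mathcal H_W$, and let $\mathcal G$ be the set of outputs.

The number of items in $W$ is binomial, with mean at most $N\mu(W)+k_0\pi N\lesssim K^4V$. Since $t\le KV$, this number is $O(K^4V)$ with high probability. Sauer's lemma gives $\ln|\mathcal G|\lesssim V\ell$.

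The labeling induced by $h^\circ$ is realizable. With high probability, its output $g^*$ satisfies

$$\frac{\mu(g^*\ne h^\circ)}{2k_0}+\frac{\nu(g^*\ne h^\circ)}2\lesssim\frac D{k_0N}.$$

This proves (6). ∎

We record two consequences. By (3) and $\nu\le\mu$, we have $R(h^\circ)\le L+\nu(h^*\ne h^\circ)$. Also $\nu(1-h^*)\le L$. Hence (6) gives

$$R(g^*)\le L+\frac{CD}N,\qquad\nu(1-g^*)\le L+\frac{CD}{k_0N}.\tag{10}$$

### D. Proofs of Lemmas 3 and 4

Work on the event of Lemma 2. Write $g=g^*$ and $\epsilon=(V\ell+t)/N$, so that $\epsilon\ge D/N$. Direct substitution shows that the tests (7) and (8) satisfy (4).

**Proof of Lemma 3.** For $|u|\le1/2$ we have $\varphi_1(u)\ge u-2u^2$. Each test in (7) therefore satisfies

$$\varphi_1(u)+\eta\,\varphi_1(v)\ge u+\eta v-b/8.$$

Apply (5) with $\gamma=1$ to the four tests of $g$. With high probability, each of the following is at most $C\epsilon$:

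$$\mu\big(q_0g(\eta-\tfrac38)\big),\quad\mu\big(q_*g(\eta-\tfrac78)\big),\quad\mu\big(q_*(1-g)(\tfrac18-\eta)\big),\quad\mu\big(q_1(1-g)(\tfrac58-\eta)\big).$$

The middle two quantities sum to at least $\mu(q_*)/8-R(g)$. So $\mu(q_*)\lesssim L+\epsilon$ by (10). The outer two give

$$R(q_1+q_*g)-R(g)=\mu\big(q_0g(2\eta-1)\big)+\mu\big(q_1(1-g)(1-2\eta)\big)\lesssim\epsilon.$$

By (6) and (10), it follows that $R(q_1+q_*h^\circ)\le L+C\epsilon$. This score is one of the candidates for $s_0$. Fact B, with $w=q_*$ and $\mathcal F=\mathcal H_W$, yields

$$R(s_0)-L\lesssim\sqrt{(L+\epsilon)D/N}+\epsilon\lesssim\sqrt{LD/N}+\epsilon.\qquad∎$$

**Proof of Lemma 4.** The first test of $g$ in (8), with $\gamma=1$, gives

$$\tfrac{\sqrt k}3\,\nu(q_0g)-\mu(q_0g)\lesssim\epsilon.$$

Multiplying by $6/\sqrt k\le1$, we obtain

$$2\nu(q_0g)-\mu(q_0g)\lesssim\epsilon/\sqrt k.$$

For the second test, take $\gamma=1/\ln(1+\sqrt k/2)\le\min\{1,4/\ln k\}$. Then $\varphi_\gamma(\sqrt k/2)\ge1/2$ and $\varphi_\gamma(-1/2)=1-2^\gamma\ge-\gamma$. By (5), (10) and $k\le k_0$,

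$$\mu\big(q_1(1-g)\big)\lesssim\gamma k\,\nu(1-g)+\frac{\gamma V\ell+t}N\lesssim\frac DN+\frac{kL+V\ell/N}{\ln k}.$$

Finally, $q_1-g=q_1(1-g)-q_0g$, so (3) gives

$$R(q_1)\le R(g)+\mu\big(q_1(1-g)\big)+2\nu(q_0g)-\mu(q_0g).$$

Combine these bounds with (10) and $\ln k\le\sqrt k$. ∎

### E. Proof of Theorem 1

Fix any $h^*\in\mathcal H$ and put $L=R(h^*)$. We show that $R(\hat h)\le L+C\Psi(L)$ with high probability. This suffices, because $\Psi$ is positive and continuous and $L$ can be taken arbitrarily close to $R^*$. Replacing $\delta$ by $\delta/C$ changes $D$ by only a constant factor. The case $\pi N<C_0D$ was settled in Section 3.1.

**Step 1: if $L<\pi$, then $\min\{R(s_0),R(s')\}\le L+C\Psi(L)$.** Write $\kappa=\kappa(L)$. If $\kappa<36^2$, the claim follows from Lemma 3.

Otherwise put $\bar\kappa=\min\{\kappa,K\}$, which is at least $36^2$ when $C_0\ge36^2$. Let

$$j^*=\lceil\ell/\ln\bar\kappa\rceil,\qquad k=K^{1/j^*}.$$

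Then $36\le\sqrt{\bar\kappa}\le k\le\bar\kappa\le k_0$, so $s_{j^*}$ is a candidate. Also $kL\le V\ell/N$ and $j^*\le2+\ell/\ln\kappa$. Lemma 4, used for this one value of $k$, gives

$$R(s_{j^*})\lesssim(D+j^*V)/N\lesssim\Psi(L).$$

Apply Bernstein's inequality to both samples in block 7, with failure probability $\delta e^{-j}$ for index $j$. For a suitable $C_1$, with high probability every candidate $j$ satisfies

$$|Z(s_j-s_{j^*})|\le\tfrac12\mu(|s_j-s_{j^*}|)+C_1\frac{t+j}N\le\tfrac12\big(R(s_j)+R(s_{j^*})\big)+C_1\frac{t+j}N.$$

The selected index $j$ has $\hat R(s_j)-\hat R(s_{j^*})\le C_1(j^*-j)/N$. Therefore

$$R(s')\le3R(s_{j^*})+2C_1(t+j^*)/N\lesssim\Psi(L).$$

**Step 2: thresholding.** We have $R(s)=\int_0^1R(\mathbf 1\{s>u\})\,du$. So if $L<\pi$, some $f^*\in\mathcal C$ has risk $r_0\le L+C\Psi(L)$. The same holds if $L\ge\pi$, since $\mathcal C$ contains the zero classifier.

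For $i\ge0$ put $\rho_i=2^i(r_0+t/N)$. Let $U_i$ be the union of the sets $\{f\ne f^*\}$ over all $f\in\mathcal C$ with $\mu(f\ne f^*)\le\rho_i$. The class $\mathcal C$ is a union of two chains, so its VC dimension is at most 3. Within each chain, the sets $\{f>f^*\}$ are nested, and so are the sets $\{f<f^*\}$. Hence $\mu(U_i)\le4\rho_i$.

Apply Fact B with $w=\mathbf 1_{U_i}$ and $z=t+i$, and take a union bound over $i$. Let $i$ be the least index with $\mu(\hat h\ne f^*)\le\rho_i$. Since $\hat R(\hat h)\le\hat R(f^*)$, with high probability

$$R(\hat h)-r_0\lesssim\sqrt{\rho_i(t+i)/N}+(t+i)/N.\tag{11}$$

If $i\ge1$, then $\rho_i/2<\mu(\hat h\ne f^*)\le R(\hat h)+r_0$. Insert (11) and divide by $\rho_i$ to get

$$\tfrac12\le2^{1-i}+C\sqrt{(1+i)2^{-i}}+C(1+i)2^{-i}.$$

Thus $i$ is bounded by a universal constant. Now (11) gives

$$R(\hat h)\le r_0+C\big(\sqrt{r_0t/N}+t/N\big)\le L+C\Psi(L).\qquad∎$$

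### F. Proof of Theorem 2

**The class.** The domain consists of two points $x_+,x_-$ and $V$ rows $\{i\}\times\mathbb N$. A classifier belongs to $\mathcal H_V$ if it equals 1 at $x_+$, equals 0 at $x_-$, and has at most one zero in each row. This class has VC dimension $V$.

**The distributions.** We use the first $J$ cells of each of $V'\le V$ rows. Each of these rows has a hidden cell $\sigma_i$, chosen uniformly and independently. A hidden cell has $(\mu,\nu)$-masses $(\alpha_0,\beta_0)$, and every other used cell has masses $(\alpha_1,\beta_1)$. The remaining positive mass goes to $x_+$ and the remaining negative mass to $x_-$. This defines a distribution with prior $\pi$ whenever the cells carry positive mass at most $\pi$ and negative mass at most $1-\pi$.

We always take $2\beta_0<\alpha_0$ and $2\beta_1>\alpha_1$. The Bayes classifier then lies in $\mathcal H_V$.

Fix an integer $1\le r<J$. Call a row *solved* if $\hat h$ vanishes at its hidden cell and at no more than $r$ of its $J$ cells. Each unsolved row contributes at least

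$$\Delta=\min\{\alpha_0-2\beta_0,\ r(2\beta_1-\alpha_1)\}$$

to the excess risk. Probabilities below include the choice of $\sigma$. A lower bound on the probability of large excess risk therefore also holds for some fixed $\sigma$. We use two observations.

**(i) Many rows.** Suppose $V'=V$ and each row is unsolved with probability at least $7/16$. The fraction of unsolved rows lies in $[0,1]$ and has mean at least $7/16$. It is therefore at least $1/4$ with probability at least $1/4>\delta$. On that event the excess risk is at least $V\Delta/4$.

**(ii) A Fano inequality for lists.** Put

$$\mathrm{kl}(a,b)=a\ln(a/b)-a+b,\qquad I=n_U\,\mathrm{kl}(\alpha_0,\alpha_1)+m\,\mathrm{kl}(\beta_0,\beta_1).$$

Then

$$\Pr(\text{row }i\text{ is solved})\le\frac{I+\ln2}{\ln(J/r)}.\tag{12}$$

To prove this, condition on the other hidden cells. Compare with the data law obtained by averaging the masses within row $i$. The average $\bar\alpha$ minimizes $z\mapsto\mathrm{kl}(\alpha_0,z)+(J-1)\,\mathrm{kl}(\alpha_1,z)$, and the minimum is the Kullback–Leibler divergence for one unlabeled point. Taking $z=\alpha_1$ bounds it by $\mathrm{kl}(\alpha_0,\alpha_1)$. In the same way, one positive contributes at most $\mathrm{kl}(\beta_0,\beta_1)/\pi$. So the total divergence is at most $I$.

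Under the averaged law the data are independent of $\sigma_i$, and the row is solved with probability at most $r/J$. The data-processing inequality now gives (12).

It suffices to prove the theorem with $\Psi(L)$ replaced by each of the five quantities

$$\frac{V\ell}{N\ln(e+\kappa)},\qquad\frac VN,\qquad\frac tN,\qquad\sqrt{\frac{LV}N},\qquad\sqrt{\frac{Lt}N},$$

where $\kappa=\kappa(L)$. Indeed, $\Psi(L)$ is at most five times the largest of them.

**The ratio of logarithms.** Let

$$\varepsilon=\frac1{24}\min\Big\{\pi_0,\frac{V\ell}{N\ln(e+\kappa)}\Big\},\quad V'=V,\quad\alpha_0=\frac\varepsilon V,\quad\alpha_1=\beta_1=\frac{\alpha_0}r,\quad J=r\Big\lfloor\frac\pi\varepsilon\Big\rfloor.$$

Choose $r$ and $\beta_0$ as follows.

- If $m\le n_U$, take $r=1$ and $\beta_0=0$. Then $R^*=0$ and $I=N\alpha_0$.
- If $m>n_U$ and $\kappa=m/N$, take $r=\lceil e+\kappa\rceil$ and $\beta_0=0$. Then $R^*=0$ and $I\le N\alpha_0\ln r+m\alpha_0/r\le N\alpha_0(\ln r+1)$.
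- If $m>n_U$ and $\kappa<m/N$, take $r=\lceil e+\kappa\rceil$ and $\beta_0=\beta_1$. Then $R^*=\varepsilon/r\le V\ell/(N\kappa)=L$ and $I\le N\alpha_0\ln r$.

In each case the cells carry positive mass at most $VJ\beta_1\le\pi$ and negative mass at most $\varepsilon\le1-\pi$. Also $\Delta\ge\alpha_0/3$ and

$$I\le3N\alpha_0\ln(e+\kappa)\le\ell/8.$$

Since $\ell\le\sqrt K$, we have $\max\{1,(K-e)/\ell\}\ge\sqrt K/3$, as one sees by considering $K\le2e$ and $K>2e$ separately. Hence $\pi/\varepsilon\ge8\sqrt K$, and

$$\ln(J/r)\ge\ln(4\sqrt K)=2\ln2+\ell/2\ge2(I+\ln2).$$

By (12) and (i), the excess risk is at least $\varepsilon/12$ with probability greater than $\delta$.

**The terms $V/N$ and $t/N$ when $N=m$.** Here $\kappa\le1$ and $\ell\ge1$, so the previous bound covers $V/N$.

For $t/N$, take $V'=r=1$, $J=2$, $\beta_0=0$ and

$$\alpha_0=\alpha_1=\beta_1=p=\min\{\pi_0,t/m\}/8.$$

Then $R^*=0$ and $\Delta=p$. With probability $(1-p/\pi)^{n_L}\ge e^{-t/4}$, no labeled positive falls in the row. On that event the data are independent of $\sigma_1$. So the row is unsolved with probability at least $e^{-t/4}/2>\delta$.

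**The terms $V/N$ and $t/N$ when $N=n_U$.** Let $(z,V')$ be $(V,V)$ or $(t,1)$. Take $r=n_L+n_U$, $J=4r$, and

$$\alpha_0=\frac{\min\{\pi_0,z/N\}}{8V'},\qquad\beta_0=0,\qquad\alpha_1=\beta_1=\frac{\alpha_0}r.$$

The cells have total mass at most $\pi_0$. Also $R^*=0$ and $\Delta=\alpha_0$.

A given hidden cell is absent from the data with probability $(1-\alpha_0)^{n_U}$. Given this event and the data, it is uniform over the at least $3r$ unseen cells of its row. So the row is unsolved with probability at least $(1-\alpha_0)^{n_U}/2$. For the pair $(V,V)$ this is at least $7/16$, and (i) applies. For the pair $(t,1)$ it is at least $e^{-t/4}/2>\delta$.

**The square-root terms.** Let $(z,V',J)$ be $(V,V,16)$ or $(t,1,2)$. We may assume $L\ge z/N$, since otherwise $\sqrt{Lz/N}\le z/N$. Put

$$r=1,\qquad p=\frac L{32V'},\qquad\lambda=\frac12\sqrt{\frac z{NL}}\le\frac12.$$

Choose the masses as follows.

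- If $m\le n_U$, take $\alpha_0=\alpha_1=p$, $\beta_0=p(1-\lambda)/2$ and $\beta_1=p(1+\lambda)/2$.
- Otherwise take $\beta_0=\beta_1=p/2$, $\alpha_0=p(1+\lambda)$ and $\alpha_1=p(1-\lambda)$.

The cells have total mass at most $L\le\pi_0$, so the distribution is well defined and $R^*\le L$. Moreover $V'\Delta=V'p\lambda=\sqrt{Lz/N}/64$.

For the first triple, the inequality $\mathrm{kl}(a,b)\le(a-b)^2/b$ gives $I\le8Np\lambda^2=1/16$. By (12), each row is solved with probability at most $1/2$, and (i) applies.

For the second triple, the same inequality bounds the divergence between the two possible data laws by $16Np\lambda^2=t/8$. No output solves the row for both values of $\sigma_1$. By the Bretagnolle–Huber inequality, the row is unsolved with probability at least $e^{-t/8}/4$. This exceeds $\delta$ because $t\ge\ln8$. ∎

## References

[1] Y. Zhao, Q. Xu, Y. Jiang, P. Wen, Q. Huang. Dist-PU: Positive-unlabeled learning from a label distribution perspective. CVPR, 2022.

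[2] M. C. du Plessis, G. Niu, M. Sugiyama. Analysis of learning from positive and unlabeled data. NeurIPS, 2014.

[3] G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. NeurIPS, 2016.

[4] B. Liu, W. S. Lee, P. S. Yu, X. Li. Partially supervised classification of text documents. ICML, 2002.

[5] F. Mansouri, S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.

[6] O. Coudray, C. Keribin, P. Massart, P. Pamphile. Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277, 2022.

[7] L. Devroye, G. Lugosi. Lower bounds in pattern recognition and learning. Pattern Recognition, 1995.

[8] S. Hanneke, K. G. Larsen, N. Zhivotovskiy. Revisiting agnostic PAC learning. FOCS, 2024.

[9] J. Asilis, M. M. Høgsgaard, G. Velegkas. On agnostic PAC learning in the small error regime. NeurIPS, 2025.

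[10] M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[11] P. Massart, É. Nédélec. Risk bounds for statistical learning. Annals of Statistics, 2006.

[12] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[13] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. ITCS, 2022.

[14] M. Hopkins, D. M. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[15] O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.

[16] S. Hanneke, H. Wang, M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

[17] D. Helmbold, N. Littlestone, P. Long. Apple tasting. Information and Computation, 2000.

[18] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

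[19] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. Comptes Rendus Mathématique, 2002.
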